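\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\def\cK{{\cal K}}
\def\cN{{\cal N}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\bbC{\mathbb{C}}
\def\bbR{\mathbb{R}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\T}{T}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Linear Constrained Rayleigh Quotient Optimization:\\
A Short Proof of the Equivalence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem CRQopt of minimizing $v^{\T}Av$ subject to $v^{\T}v=1$
and $C^{\T}v=b$. Zhou, Bai and Li proved that it is equivalent to minimizing a
Lagrange multiplier (LGopt) and to finding the smallest real eigenvalue of a
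quadratic eigenvalue problem (QEPmin), and that all other eigenvalues lie
strictly to the right of this one. We give a short proof of these statements
and of the formulas that convert one minimizer into another. After a shift by
the optimal multiplier, the quadratic eigenvalue problem becomes
$(s^2I-2sB+B\Pi B)z=0$, where $B$ is positive semidefinite and $\Pi$ is a
singular orthogonal projection. The theorem can be read off from this form. No
secular equation is needed, and one argument locates the eigenvalues in both
the easy and the hard case. We also include a brief derivation of the error
bounds for the associated Lanczos algorithm, with smaller constants.
\end{abstract}

\section{Introduction}

The subject of this paper is the {\em linear constrained Rayleigh quotient\/}
problem
\begin{equation}\label{eq:CRQopt}
\mbox{CRQopt:}\qquad
\min\ h(v):=v^{\T}Av\quad\mbox{s.t.}\quad v^{\T}v=1,\quad C^{\T}v=b.
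\end{equation}
Its data are a symmetric matrix $A\in\bbR^{n\times n}$, a matrix
$C\in\bbR^{n\times m}$ of rank $m<n$, and a vector $b\in\bbR^m$. The central
result of Zhou, Bai and Li \cite[Theorems 2.8--2.10]{zhbl} is that CRQopt is
solved by a single eigenpair of a quadratic eigenvalue problem (QEP), namely
the one whose eigenvalue is leftmost in the complex plane. Our aim is a simpler
proof of this result, with no additional hypothesis.

\paragraph{Related works.}
The connection between quadratic minimization on a sphere and an eigenvalue
problem of twice the size goes back to Forsythe and Golub \cite{fogo}. Gander,
Golub and von Matt \cite{gagv} applied it to CRQopt. Every Lagrange multiplier
is an eigenvalue of the QEP, but the QEP may also have nonreal eigenvalues, and
real ones that are not multipliers. The difficulty is to show that all of these
lie to the right of the optimal multiplier.

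In \cite{zhbl} this is done by diagonalizing the projected matrix and studying
a secular function $\sum_i\xi_i^2/(\lambda-\theta_i)^2-\gamma^2$, first on the
real line and then in the complex plane. Eigenvalues that coincide with some
$\theta_i$ are treated separately. For the trust-region subproblem, the
corresponding theorem is due to Adachi, Iwata, Nakatsukasa and Takeda
\cite{aint}, and Rontsis, Goulart and Nakatsukasa \cite{rogn} extended it to
linear equality constraints and local minimizers. These works also pass
through the secular function. For a QEP of the same form in total least
squares, Lampe and Voss \cite{lavo} used a maxmin principle for nonlinear
eigenvalue problems to show that the extreme real part is attained by a real
eigenvalue. As noted in \cite[Remark 2.2]{zhbl}, that statement does not rule
out a tie with a nonreal eigenvalue.

Error bounds for the Lanczos method on the trust-region subproblem were given
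by Zhang, Shen and Li \cite{zhsl}, Carmon and Duchi \cite{cadu}, and Jia and
Wang \cite{jiwa}. Those for CRQopt are in \cite[Theorem 4.2]{zhbl}.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the equivalence theorem (Theorem~\ref{thm:main}) from one
  identity, \eqref{eq:key}. We take a minimizer, which exists by compactness,
  and substitute its Lagrange equation into the QEP. Up to the sign of the
  variable, the result is the QEP of a damped vibrating system with a singular
  stiffness matrix. We are not aware of an earlier use of this observation.
  The two other ingredients are classical, and we prove both: the global
  optimality condition on a sphere \cite{gay,sore,moso}, and the quadratic
  form argument for the stability of damped systems \cite{bebh,time}.
\item For completeness, we derive the convergence theorem of \cite{zhbl} in the
  same setting (Theorem~\ref{thm:cvg}). This part shortens the argument of
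  \cite{zhsl,zhbl} and improves its constants, but does not change its method.
\end{enumerate}
No result of \cite{zhbl} is used in the proofs.

\paragraph{Organization.}
Section~\ref{sec:theory} proves the equivalence theorem and deduces the
description of the hard case. Section~\ref{sec:cvg} treats the Lanczos
algorithm, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
We write $X^{\T}$, $X^{\HH}$ and $X^{\dag}$ for the transpose, the conjugate
transpose and the Moore--Penrose inverse, and $\|\cdot\|$ for the Euclidean or
spectral norm. For symmetric $X$, the notation $X\succeq0$ means that $X$ is
positive semidefinite; in that case $z^{\HH}Xz=0$ implies $Xz=0$. The null
space of $C^{\T}$ in $\bbR^n$ is denoted by $\cN$.

\section{Theory}\label{sec:theory}

\subsection{Feasible set}

Let $P=I-CC^{\dag}$ be the orthogonal projection onto $\cN$, and let
$n_0=(C^{\T})^{\dag}b$. The solutions of $C^{\T}v=b$ are the vectors $n_0+u$
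with $u\in\cN$, and $n_0\perp\cN$. If $\|n_0\|\ge1$, there is at most one
feasible point. As in \cite{zhbl}, we therefore assume $\|n_0\|<1$ and put
\[
\gamma=\sqrt{1-\|n_0\|^2},\qquad b_0=PAn_0,\qquad
\cS=\{u\in\cN:\|u\|=\gamma\}.
\]
Let $H$ be the restriction of $PAP$ to $\cN$, a symmetric operator on $\cN$.
The feasible set of CRQopt is $n_0+\cS$, and for $u\in\cN$,
\begin{equation}\label{eq:f}
h(n_0+u)=f(u)+n_0^{\T}An_0,\qquad\mbox{where}\quad f(u)=u^{\T}Hu+2b_0^{\T}u.
\end{equation}
So CRQopt is the problem of minimizing $f$ on the nonempty compact set $\cS$.

With respect to $\bbR^n=\cN\oplus\cN^{\perp}$, the matrix $PAP-\lambda I$ is
block diagonal, with blocks $H-\lambda I$ and $-\lambda I$. Hence
\begin{equation}\label{eq:restrict}
(PAP-\lambda I)u=(H-\lambda I)u,\quad
(PAP-\lambda I)^{\dag}u=(H-\lambda I)^{\dag}u\qquad\mbox{for $u\in\cN$},
\end{equation}
and we can work inside $\cN$ throughout.

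\subsection{Equivalent LGopt}

The Lagrange equations for $f$ on $\cS$ are the constraints of
\begin{equation}\label{eq:LGopt}
\mbox{LGopt:}\qquad
\min\ \lambda\quad\mbox{s.t.}\quad
(PAP-\lambda I)u=-b_0,\quad \|u\|=\gamma,\quad u\in\cN.
\end{equation}
Call a pair $(\lambda,u)$ that satisfies them {\em stationary}. By the Lagrange
multiplier rule, every minimizer of $f$ on $\cS$ belongs to a stationary pair.
Since $u\ne0$, the vector of a stationary pair determines its multiplier.

The following lemma is classical. See \cite{gay,sore,moso} for the equivalence
of (a) and (b), and \cite{fogo,gand} for the comparison of multipliers, which
is also used in \cite{zhbl}.

\begin{lemma}\label{lm:LG}
Let $(\lambda,u)$ be a stationary pair. Then
\begin{equation}\label{eq:gap}
f(w)-f(u)=(w-u)^{\T}(H-\lambda I)(w-u)\qquad\mbox{for all $w\in\cS$},
\end{equation}
and the following are equivalent:
\begin{enumerate}[\rm (a)]
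\item $u$ minimizes $f$ on $\cS$;
\item $H-\lambda I\succeq0$;
\item $(\lambda,u)$ is a minimizer of {\rm LGopt}.
\end{enumerate}
In particular, {\rm LGopt} has a minimizer.
\end{lemma}

\begin{proof}
Let $M=H-\lambda I$. Since $\|w\|=\|u\|$ and $b_0=-Mu$, we have
$f(w)-f(u)=w^{\T}Mw-u^{\T}Mu-2u^{\T}M(w-u)$. This is \eqref{eq:gap}, and it
shows that (b) implies (a).

Assume (a), and let $d\in\cN$ with $d^{\T}u\ne0$. The reflection
$w=u-2(d^{\T}u/d^{\T}d)\,d$ lies in $\cS$, so $d^{\T}Md\ge0$ by
\eqref{eq:gap}. Such vectors $d$ are dense in $\cN$, which gives (b).

Let $(\lambda',u')$ be any stationary pair. Write \eqref{eq:gap} for
$(\lambda,u)$ with $w=u'$ and for $(\lambda',u')$ with $w=u$, and subtract:
\[
2\,[f(u')-f(u)]=(\lambda'-\lambda)\,\|u'-u\|^2.
\]
As $u'=u$ forces $\lambda'=\lambda$, the objective and the multiplier order
the stationary pairs in the same way. The minimum of $f$ on $\cS$ is attained
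at a stationary pair, so (a) and (c) are equivalent.
\end{proof}

\subsection{Equivalent QEPmin}

The second reformulation is
\begin{equation}\label{eq:QEPmin}
\mbox{QEPmin:}\qquad
\min\ \lambda\quad\mbox{s.t.}\quad
(PAP-\lambda I)^2z=\gamma^{-2}b_0b_0^{\T}z,\quad
\lambda\in\bbR,\quad 0\ne z\in\cN.
\end{equation}
Its equation reads $L(\lambda)z=0$, where
\[
L(\lambda)=(H-\lambda I)^2-\gamma^{-2}b_0b_0^{\T}.
\]
We call $\lambda\in\bbC$ an {\em eigenvalue of $L$\/} if $L(\lambda)z=0$ for
some nonzero $z\in\bbC^n$ with $C^{\T}z=0$. For real $\lambda$ the vector $z$
can be taken real, so QEPmin asks for the smallest real eigenvalue of $L$. The
next lemma is the main step of the paper.

\begin{lemma}\label{lm:key}
Let $(\lambda_*,u)$ be a minimizer of {\rm LGopt}, and let $B=H-\lambda_*I$.
\begin{enumerate}[\rm (a)]
\item $\lambda_*$ is an eigenvalue of $L$, and every other eigenvalue
  $\lambda$ of $L$ has $\re\lambda>\lambda_*$.
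\item A vector $z\in\cN$ satisfies $L(\lambda_*)z=0$ if and only if $Bz$ is a
  multiple of $u$. In that case
  \begin{equation}\label{eq:Bz}
  Bz=-\gamma^{-2}(b_0^{\T}z)\,u.
  \end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:LG}, $B\succeq0$. Let $\Pi=I-\gamma^{-2}uu^{\T}$, the
orthogonal projection in $\cN$ whose kernel is spanned by $u$. Substituting
$b_0=-Bu$ into $L$ gives $L(\lambda_*+s)=(B-sI)^2-B(I-\Pi)B$, that is,
\begin{equation}\label{eq:key}
\boxed{\,L(\lambda_*+s)=s^2I-2sB+B\Pi B.\,}
\end{equation}

(a) The operator $L(\lambda_*)=B\Pi B$ on $\cN$ is singular because $\Pi$ is.
Now suppose $L(\lambda_*+s)z=0$ with $s\ne0$ and $\|z\|=1$. Then $Bz\ne0$, for
otherwise \eqref{eq:key} would give $s^2z=0$. Hence $z^{\HH}Bz>0$. Taking the
real part of $s^{-1}z^{\HH}L(\lambda_*+s)z=0$ yields
\[
(\re s)\left(1+\frac{\|\Pi Bz\|^2}{|s|^2}\right)=2\,z^{\HH}Bz>0,
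\]
so $\re s>0$.

(b) Since $L(\lambda_*)=(\Pi B)^{\T}(\Pi B)$, we have $L(\lambda_*)z=0$ if and
only if $\Pi Bz=0$. This says that $Bz$ is a multiple of $u$, namely
$Bz=\gamma^{-2}(u^{\T}Bz)\,u$, which is \eqref{eq:Bz}.
\end{proof}

We can now prove the main theorem. It contains
\cite[Theorems 2.8, 2.9 and 2.10]{zhbl}. The standing assumption $b_0\ne0$ of
that paper is not needed.

\begin{theorem}[\bf CRQopt, LGopt and QEPmin are equivalent]\label{thm:main} ~
\begin{enumerate}[\rm (1)]
\item {\rm LGopt} and {\rm QEPmin} both have minimizers, and they have the same
  optimal value $\lambda_*$. Every eigenvalue of $L$ other than $\lambda_*$
  has real part strictly greater than $\lambda_*$.
\item The minimizers of {\rm CRQopt} are exactly the vectors $v_*=n_0+u_*$ for
  which $(\lambda_*,u_*)$ is a minimizer of {\rm LGopt}.
\item Let $(\lambda_*,u_*)$ be a minimizer of {\rm LGopt}. If $PAP$ has an
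  eigenvector in $\cN$ with eigenvalue $\lambda_*$, let $z_*$ be any such
  eigenvector. Otherwise let $z_*=(PAP-\lambda_*I)^{\dag}u_*$. Then
  $(\lambda_*,z_*)$ is a minimizer of {\rm QEPmin}.
\item Let $(\lambda_*,z_*)$ be a minimizer of {\rm QEPmin}, and let
  $x_*=-(PAP-\lambda_*I)^{\dag}b_0$. Then $\|x_*\|\le\gamma$, and
  $(\lambda_*,u_*)$ is a minimizer of {\rm LGopt}, where
  \[
  u_*=\begin{cases}
  -(\gamma^2/b_0^{\T}z_*)\,(PAP-\lambda_*I)z_*,
      &\mbox{if $b_0^{\T}z_*\ne0$},\\[2pt]
  x_*+\sqrt{\gamma^2-\|x_*\|^2}\;z_*/\|z_*\|,
      &\mbox{if $b_0^{\T}z_*=0$}.
  \end{cases}
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
LGopt has a minimizer by Lemma~\ref{lm:LG}, so item (1) is
Lemma~\ref{lm:key}(a). Item (2) follows from \eqref{eq:f} and
Lemma~\ref{lm:LG}. In the remaining items, \eqref{eq:restrict} lets us replace
$PAP-\lambda_*I$ by $B$.

In item (3), either $z_*$ is a nonzero vector with $Bz_*=0$, or $B$ is
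invertible and $Bz_*=u_*\ne0$. Either way $z_*\neq0$, and
$L(\lambda_*)z_*=0$ by Lemma~\ref{lm:key}(b).

For item (4), take any minimizer $(\lambda_*,u)$ of LGopt. Then
$x_*=B^{\dag}Bu$ is the orthogonal projection of $u$ onto the range of $B$.
Hence $\|x_*\|\le\gamma$ and $Bx_*=Bu=-b_0$. If $b_0^{\T}z_*\ne0$, then
\eqref{eq:Bz} says that $u_*=u$. If $b_0^{\T}z_*=0$, then \eqref{eq:Bz} says
that $Bz_*=0$, so $z_*\perp x_*$. Therefore $u_*\in\cS$ and $Bu_*=-b_0$, that
is, $(\lambda_*,u_*)$ is a stationary pair with the optimal multiplier.
\end{proof}

\begin{remark}
The proof in \cite{zhbl} introduces two further optimization problems, pLGopt
and pQEPmin. It constructs the optimal multiplier from the secular function in
four cases (Lemma~2.4 there), compares the two optimal values in each
direction (Lemmas~2.5 and 2.6), and returns to the secular function to exclude
nonreal eigenvalues (Lemmas~2.7--2.9). Here the multiplier is never
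constructed. Only its existence and the inequality $B\succeq0$ are used, and
Lemma~\ref{lm:key}(a) treats all eigenvalues alike, whether or not they are
real and whether or not they are eigenvalues of $H$. The only case
distinctions left are those in the statement of the theorem. \hfill$\Box$
\end{remark}

\subsection{Easy and hard cases}

Following \cite{zhbl}, we say that the problem is in the {\em hard case\/} if
some minimizer $(\lambda_*,z_*)$ of QEPmin has $b_0^{\T}z_*=0$, and in the
{\em easy case\/} otherwise. Let $\theta_{\min}$ and $\theta_{\max}$ be the
extreme eigenvalues of $H$, and let $\cU\subseteq\cN$ be the eigenspace for
$\theta_{\min}$. The characterizations in \cite[Theorems 2.11--2.13]{zhbl}
follow from the same two lemmas.

\begin{corollary}\label{cor:hard}
The following are equivalent:
\begin{enumerate}[\rm (a)]
\item the problem is in the hard case;
\item $\lambda_*=\theta_{\min}$;
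\item $b_0\perp\cU$ and $\|(H-\theta_{\min}I)^{\dag}b_0\|\le\gamma$.
\end{enumerate}
In the easy case, $B=H-\lambda_*I$ is positive definite and {\rm CRQopt} has
exactly one minimizer.
\end{corollary}

\begin{proof}
By Lemma~\ref{lm:key}(b), the conditions $L(\lambda_*)z=0$ and $b_0^{\T}z=0$
hold together if and only if $Bz=0$. So (a) says that $B$ is singular, which
is (b) because $B\succeq0$. Condition (c) says that
$(H-\theta_{\min}I)u=-b_0$ has a solution of norm at most $\gamma$. By adding
an element of $\cU$, we can make the norm exactly $\gamma$. So (c) says that
$\theta_{\min}$ is the multiplier of a stationary pair, which is equivalent to
(b) by Lemma~\ref{lm:LG}. In the easy case $B$ is therefore positive definite,
and uniqueness follows from \eqref{eq:gap}.
\end{proof}

\section{Convergence analysis of the Lanczos algorithm}\label{sec:cvg}

In this section we assume the easy case. Then $B$ is positive definite, the
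minimizer $v_*=n_0+u_*$ is unique, and $b_0=-Bu_*\ne0$. Let
$\cK_k\subseteq\cN$ be the span of $b_0,Hb_0,\dots,H^{k-1}b_0$, for
$1\le k\le k_{\max}$, where $k_{\max}$ is the largest $k$ with $\dim\cK_k=k$.
The Lanczos process yields a matrix $Q_k$ whose columns are an orthonormal
basis of $\cK_k$, with $Q_k^{\T}b_0=\|b_0\|e_1$, and the matrix
$T_k=Q_k^{\T}PAPQ_k$. The algorithm of \cite{zhbl} computes, directly or
through the corresponding QEP, a minimizer $(\mu^{(k)},x^{(k)})$ of
\begin{equation}\label{eq:rLGopt}
\mbox{rLGopt:}\qquad
\min\ \lambda\quad\mbox{s.t.}\quad
(T_k-\lambda I)x=-\|b_0\|e_1,\quad \|x\|=\gamma.
\end{equation}
It returns $v^{(k)}=n_0+u^{(k)}$, where $u^{(k)}=Q_kx^{(k)}$.

The proof of Lemma~\ref{lm:LG} applies to any symmetric operator and vector in
place of $H$ and $b_0$. Since $f(Q_kx)=x^{\T}T_kx+2\|b_0\|e_1^{\T}x$, it shows
that
\begin{equation}\label{eq:opt}
\mbox{$u^{(k)}$ minimizes $f$ on $\cS\cap\cK_k$.}
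\end{equation}
To state the bounds, put
\[
\kappa=\frac{\theta_{\max}-\lambda_*}{\theta_{\min}-\lambda_*},\qquad
\Gamma_\kappa=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\rho_k=\left[\Gamma_\kappa^{k}+\Gamma_\kappa^{-k}\right]^{-1},
\]
with $\rho_k=0$ if $\kappa=1$.

\begin{lemma}\label{lm:approx}
There is a vector $w\in\cS\cap\cK_k$ with $\|w-u_*\|^2\le8\gamma^2\rho_k^2$.
\end{lemma}

\begin{proof}
Let $\alpha=\theta_{\min}-\lambda_*$ and $\beta=\theta_{\max}-\lambda_*$. There
is a polynomial $\psi$ of degree at most $k$ with $\psi(0)=1$ and
$|\psi|\le2\rho_k$ on $[\alpha,\beta]$. If $\kappa=1$, take
$\psi(t)=1-t/\alpha$. Otherwise take
$\psi(t)=2\rho_k\,{\cal T}_k\big((\beta+\alpha-2t)/(\beta-\alpha)\big)$, where
${\cal T}_k$ is the Chebyshev polynomial of the first kind; it is bounded by
$1$ on $[-1,1]$ and equals $1/(2\rho_k)$ at
$(\beta+\alpha)/(\beta-\alpha)=(\Gamma_\kappa+\Gamma_\kappa^{-1})/2$.

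Since $t$ divides $1-\psi(t)$ and $Bu_*=-b_0$, the vector $u_*-\psi(B)u_*$ lies
in $\cK_k$. So the orthogonal projection $y$ of $u_*$ onto $\cK_k$ satisfies
$\|u_*-y\|\le\|\psi(B)u_*\|\le2\gamma\rho_k<\gamma$. In particular
$0<\|y\|\le\gamma$, and $w=\gamma y/\|y\|$ satisfies
\[
\|w-u_*\|^2=2\gamma^2-2\gamma\|y\|\le2\gamma^2-2\|y\|^2
=2\|u_*-y\|^2\le8\gamma^2\rho_k^2.\qedhere
\]
\end{proof}

The next theorem is \cite[Theorem 4.2]{zhbl}, with the constants $16$ and $4$
replaced by $8$ and $\sqrt8$.

\begin{theorem}\label{thm:cvg}
In the easy case, $h(v^{(k)})$ is nonincreasing in $k$, and for
$1\le k\le k_{\max}$,
\begin{subequations}
\begin{align}
0\le h(v^{(k)})-h(v_*)&\le8\gamma^2\|H-\lambda_*I\|\,\rho_k^2,\label{eq:b1}\\
\|v^{(k)}-v_*\|&\le\gamma\sqrt{8\kappa}\,\rho_k,\label{eq:b2}\\
|\mu^{(k)}-\lambda_*|&\le8\|H-\lambda_*I\|\,\rho_k^2
   +\gamma^{-1}\|b_0\|\sqrt{8\kappa}\,\rho_k.\label{eq:b3}
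\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Monotonicity follows from \eqref{eq:f} and \eqref{eq:opt}, because the spaces
$\cK_k$ are nested. Let $r=v^{(k)}-v_*=u^{(k)}-u_*$, and take $w$ from
Lemma~\ref{lm:approx}. By \eqref{eq:f}, \eqref{eq:gap} and \eqref{eq:opt},
\[
\kappa^{-1}\|B\|\,\|r\|^2\le r^{\T}Br=h(v^{(k)})-h(v_*)
\le(w-u_*)^{\T}B(w-u_*)\le8\gamma^2\|B\|\rho_k^2.
\]
This proves \eqref{eq:b1} and \eqref{eq:b2}. Multiplying the equation in
\eqref{eq:rLGopt} by $[x^{(k)}]^{\T}$ gives
$\gamma^2\mu^{(k)}=[u^{(k)}]^{\T}(Hu^{(k)}+b_0)$. Since $b_0=-Bu_*$, we get
\[
\gamma^2(\mu^{(k)}-\lambda_*)=[u^{(k)}]^{\T}Br=r^{\T}Br-b_0^{\T}r,
\]
and \eqref{eq:b3} follows from the first two bounds.
\end{proof}

\section{Conclusions}\label{sec:concl}

The equivalence of CRQopt with its quadratic eigenvalue problem is a direct
consequence of the global optimality condition on the sphere. Substituting
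that condition into the QEP produces $s^2I-2sB+B\Pi B$. The singularity of
$\Pi$ makes the optimal multiplier an eigenvalue, the semidefiniteness of $B$
and $\Pi$ puts all other eigenvalues to its right, and the equation $\Pi Bz=0$
converts eigenvectors into minimizers and back.

\end{document}
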